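# COMPRESSION OF SEQUENTIAL EXPERIMENTS FOR LINEAR ILL-POSED PROBLEMS WITH RANDOM NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear ill-posed problems in Hilbert spaces when every functional of norm at most one can be observed, repeatedly and with independent errors. On a bounded class of solutions, any sequential experiment with $n$ Gaussian observations can be reproduced in total variation by about $n$ observations of only about $I$ functionals, where $I$ is the information carried by the experiment. About $I$ functionals are also necessary. Here "about" hides logarithmic factors and a constant factor in the tolerance. At bounded signal-to-noise ratio $I=O(\sqrt n)$, so about $\sqrt n$ batches achieve whatever $n$ sequential steps do. Under general source conditions we determine, up to logarithmic factors, the trade-off between the numbers of batches and of observations needed to reproduce all experiments of length $n$.

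## 1. INTRODUCTION

We consider an operator equation $Ax=y$, with $A\colon X\to Y$ compact and injective between infinite-dimensional separable real Hilbert spaces. The right-hand side is accessible through data

$$y_i=\langle Ax,\psi_i\rangle+\delta\xi_i,\qquad \|\psi_i\|\le 1,\quad i=1,\dots,n,\tag{1}$$

with independent errors $\xi_i$.

Mathé and Pereverzev [12] showed how many functionals suffice for Tikhonov regularization to be order optimal under a general source condition. Their functionals are fixed in advance and each is observed once. In two remarks they point to further options: functionals may be repeated, and data may be acquired successively. With these options an experiment has three costs. These are the number of observations, the number of different functionals, and the number of *batches*, after each of which one waits for the results before deciding how to continue. We ask how small the last two can be made without giving up anything that a fully sequential experiment can do.

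Earlier work compares sequential and fixed designs for particular tasks. We mention [8] for Gaussian priors, [2] for sparse vectors, [10] for convex classes and exact data, and [11] for linear bandits. For particular bandit problems few batches are known to suffice [15]. Here no task is fixed. We reproduce the *law of all the data* of a given experiment, so the results apply to every estimator, test and bounded loss at once. The class of solutions need not be convex.

Let $\eta$ be the tolerance in total variation, let $\Lambda:=\ln(n/\eta)$, and suppose that $\|Ax\|\le\rho$ on the class. For experiments (1) with Gaussian errors we prove the following.

1. Every experiment is reproduced within $4\eta$ by $O(n\Lambda^6)$ observations of $O((I_\eta+\Lambda)\Lambda^6)$ functionals, one per batch. Here $I_\eta$ is its information, defined in (4). Conversely, reproduction within $\eta$ by $N$ observations in batches of this kind needs $I_\eta/\ln(1+\rho\sqrt N/\delta)$ functionals (Theorem 2).
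2. Always $I_\eta\le\rho\sqrt n/\delta$ (Corollary 1). The resulting square root cannot be improved, even if a batch may contain many functionals and polynomially many more observations are allowed.
3. On a source set whose image under $A/\delta$ has semi-axes $\theta_j$, reproducing all experiments of length $n$ from $N\ge Cn\Lambda^6$ observations takes
$$\min\Big\{n,\ \min_{d\ge0}\big(dn/N+\sqrt n\,\theta_{d+1}\big)\Big\}$$
batches, up to logarithmic factors and terms (Theorems 3 and 4).

The upper bounds do not require knowledge of the noise covariance. They do require that all functionals of norm at most one are admissible, so designs restricted to point evaluations are not covered. We have not optimized the powers of the logarithms.

Section 2 fixes the setup. Section 3 contains the procedure and its basic property, which is proved in the Appendix. In Section 4 we relate the number of functionals to information. Section 5 treats general source conditions.

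## 2. SETUP

Throughout, $C$ and $c$ denote positive absolute constants.

**2.1. Discrete data.** An *experiment of length $n$* is a sequence of measurable maps $\psi_i=\psi_i(y_1,\dots,y_{i-1})$ into the unit ball of $Y$. Its data are generated by (1) with independent standard normal errors. We write $P_x$ for the law of $(y_1,\dots,y_n)$ and $p_x$ for its density. A fixed orthonormal system gives the white noise case of [12].

A *design* works in batches. In each batch it observes a finite list of functionals of norm at most one. The list may depend on the results of earlier batches and on an independent random seed. At the end the design returns a vector in $\mathbb R^n$, whose law we denote by $\tilde P_x$. Bounds on the numbers of batches and observations are required to hold for every realization. A design is *simple* if each batch consists of repetitions of a single functional.

**Definition 1.** A design *reproduces* an experiment on $F\subset X$ within $\eta$ if
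$$\|\tilde P_x-P_x\|_{TV}:=\sup_B|\tilde P_x(B)-P_x(B)|\le\eta,\qquad x\in F.$$

*Remark 1.* This is comparison of experiments in Le Cam's sense. Any decision rule made for the experiment can be applied to the output of the design. If its loss takes values in $[0,L]$, then its risk changes by at most $\eta L$. Our bounds allow $\eta$ to be any negative power of $n$. Randomized experiments are handled by conditioning on their seed.

**2.2. The noise.** The errors met by the reproducing design may be more general than those of the experiment.

**Assumption 1.** *Whenever $\psi$ is observed, the error $\xi$ is drawn independently from a law $\pi_\psi$, measurable in $\psi$, with*
$$\int e^{sz}\,\pi_\psi(dz)\le e^{s^2/2},\qquad s\in\mathbb R.$$

Such errors are centered. The assumption covers independent copies of Gaussian noise with any covariance $K$, $\|K\|\le1$. After rescaling $\delta$, it therefore covers the covariance classes of [12].

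Our designs do not depend on $\pi$, and all upper bounds hold under Assumption 1. All lower bounds are for standard normal errors. In constructions and proofs we divide $A$ and the data by $\delta$, so that $\delta=1$.

## 3. THE REPRODUCING PROCEDURE

**3.1. An abstract compression principle.** A *forecast* for an experiment is a sequence of measurable real functions $m_i=m_i(y_1,\dots,y_{i-1})$. We measure its quality by
$$\Delta_i:=\frac{\langle Ax,\psi_i\rangle-m_i}{\delta},\qquad S_x:=\sum_{i=1}^n\min\{\Delta_i^2,1\}.$$

**Theorem 1** (Compression principle). *Let an experiment of length $n$ and a forecast be given. Let $Q\ge1$ and $0<\eta\le1/4$. There is a simple design with at most $CQ\Lambda^6$ batches and $Cn\Lambda^6$ observations such that, under Assumption 1,*
$$\|\tilde P_x-P_x\|_{TV}\le P_x(S_x>Q)+\eta\qquad\text{for all }x\in X.$$

The proof is given in the Appendix.

The design invents a long stretch of data from the forecast, without observing anything. It then accepts or rejects the stretch according to its likelihood ratio. For a stretch of length $T$, the main term of the log-likelihood ratio is a *single* linear functional of $Ax$, with norm about $\sqrt T$. About $T$ repetitions determine it well enough.

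Rejection sampling of long stretches is a known tool for compressing communication protocols; see Barak, Braverman, Chen and Rao [3] and Braverman and Mao [5]. It is also akin to speculative sampling [6]. In those settings the true transition laws can be evaluated exactly by the parties involved. Here they depend on $x$, and every evaluation is noisy and is charged to the budget. To remove the effect of this noise we use a Poisson product estimator as in [4].

**3.2. Description of the procedure.** With a large absolute constant $C_0$ put
$$\nu:=\lceil C_0\Lambda\rceil,\qquad \sigma:=\frac1{400\nu}.$$
Let $T=2^b$ be the largest power of two not exceeding $\max\{1,n\sigma^2/Q\}$. Then $b+1\le\nu$. We extend the experiment by $\psi_i=0$, $m_i=0$ for $i>n$.

To *measure* a combination $\sum c_i\Delta_i$ with known $c_i,\psi_i,m_i$, let $\phi:=\sum c_i\psi_i$. Observe $\phi/\|\phi\|$ exactly $\lceil\|\phi\|^2/\sigma^2\rceil$ times, multiply the mean by $\|\phi\|$, and subtract $\sum c_im_i$. For $\phi=0$ no observation is needed. This takes one batch and returns $\sum c_i\Delta_i+\zeta$, where

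$$\mathbf Ee^{s\zeta}\le e^{s^2\sigma^2/2},\qquad s\in\mathbb R.\tag{2}$$

The output is built in *rounds*. At the start of a round an initial segment of it has been fixed, and we renumber the next steps as $0,1,\dots,T$. We measure $\langle Ax,\psi_0\rangle$ and use the result in place of $m_0$ during this round. Then we perform independent *trials* until one is accepted. A trial has three parts.

**(a) Draft.** Draw independent standard normal $g_0,\dots,g_T$ and set $y_i:=m_i+g_i$ recursively. This determines all $\psi_i$ and $m_i$, $i\le T$.

**(b) Cut.** For a dyadic interval $J\subset\{1,\dots,T\}$ let $r_J^2:=\sum_{i\in J}\Delta_i^2$. Let $\hat r_J$ be the root mean square of $\nu$ measurements of $\sum_{i\in J}g_i'\Delta_i$, each with fresh standard normal coefficients $g'_i$. Starting with $J=\{1,\dots,T\}$, visit intervals by the following recursion.

- Compute $\hat r_J$. If $\hat r_J\le4\sigma$, leave $J$.
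- Otherwise, if $|J|>1$, visit the left half of $J$ and then the right half.
- After that, if $\hat r_J>26\sigma$, halt the whole search with $\tau:=\max J-1$.

If the search never halts, put $\tau:=T$.

**(c) Test.** Put

$$U:=\sum_{i=0}^\tau g_i\Delta_i,\qquad q:=\sum_{i=0}^\tau\Delta_i^2,\qquad\lambda:=U-q/2.\tag{3}$$

To estimate $\lambda$, measure $U$ once, with result $\hat U$. Draw fresh standard normal $g_i'$ and measure $\sum_{i\le\tau}g_i'\Delta_i$ twice, with results $\hat U'$ and $\hat U''$. Then $\hat\lambda:=\hat U-\hat U'\hat U''/2$ has mean $\lambda$. Let $\bar\lambda$ be $\hat\lambda$ clipped to $[-1,1]$.

Draw a Poisson number $M$ with mean $2$ and produce independent copies $\bar\lambda_1,\dots,\bar\lambda_M$. Accept with probability $\prod_{j\le M}\frac{1+\bar\lambda_j}2$. On acceptance append $y_0,\dots,y_\tau$ to the output.

The procedure ends when the output has at least $n$ entries, and returns the first $n$. If it is about to exceed one of the budgets of Theorem 1, it stops and returns $0$.

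## 4. THE AMOUNT OF DISCRETE DATA

**4.1. The information of an experiment.** For a class $F$ and $\eta\ge0$ define

$$I_\eta:=\inf\big\{t\ge0:\ \exists\bar P\ \ \forall x\in F\ \ \forall B\quad P_x(B)\le e^t\bar P(B)+\eta\big\},\tag{4}$$

where $\bar P$ ranges over probability measures on $\mathbb R^n$. This is a smoothed maximal information, and $I_0$ corresponds to Shtarkov's minimax regret [16].

Forecasts are obtained from reference laws by a standard Hellinger argument; compare [17].

**Lemma 1.** *Let $\bar p$ be a positive probability density on $\mathbb R^n$. Let $m_i$ be the median of $y_i$ given $y_1,\dots,y_{i-1}$ under $\bar p$. For every $x$, with $P_x$-probability at least $1-\eta$,*
$$S_x\le9\ln(p_x/\bar p)+18\ln(1/\eta).$$

*Proof.* Consider the conditional laws of $y_i$ under $p_x$ and $\bar p$. Let $t_i$ be their total variation distance and $h_i$ their Hellinger affinity. The half-line ending at $m_i$ shows that $t_i\ge\min\{|\Delta_i|,1\}/3$. Since $h_i^2\le1-t_i^2$, we get $-\sum\ln h_i\ge S_x/18$. By successive conditioning, $(\bar p/p_x)^{1/2}/\prod h_i$ has $P_x$-expectation one. Markov's inequality gives the assertion. □

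**Theorem 2.** *Let an experiment of length $n$ be given, and let $\|Ax\|\le\rho$ on $F$. For $0<\eta\le1/4$ the following assertions hold.*

(1) *Under Assumption 1, some simple design with at most $C(I_\eta+\Lambda)\Lambda^6$ batches and $Cn\Lambda^6$ observations reproduces the experiment on $F$ within $4\eta$.*

(2) *If a simple design with $k$ batches and $N$ observations reproduces the experiment on $F$ within $\eta$ under standard normal errors, then*
$$I_\eta\le k\ln\big(1+\rho\sqrt N/\delta\big).$$

*Proof.* Let $t=I_\eta+1$ and take $\bar P$ as in (4). Its singular part can be dropped, because each $P_x$ has a density. Adding the standard normal density and normalizing, we obtain a positive density $\bar p$ with
$$P_x(B)\le2e^t\int_B\bar p+\eta.$$
For $B=\{p_x>2e^t\bar p/\eta\}$ we have $\int_B\bar p\le\eta e^{-t}/2$, hence $P_x(B)\le2\eta$. By Lemma 1, $S_x\le C(I_\eta+\Lambda)$ with probability at least $1-3\eta$. Theorem 1 yields the first assertion.

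For the second, consider a batch with $M\le N$ repetitions. The deviations from the batch mean are independent of that mean and their law is free of $x$, so they may be generated from the seed. The mean is normal with variance $1/M$ and expectation in $[-\rho,\rho]$. The supremum of these normal densities has integral
$$1+2\rho\sqrt{M/2\pi}\le1+\rho\sqrt N.$$
Let $\bar P$ be the law of the output when each batch mean is drawn from the normalized supremum. Then $\tilde P_x\le(1+\rho\sqrt N)^k\bar P$ for all $x\in F$, and the assertion follows from (4). □

*Remark 2.* The number of observations cannot be compressed, so repetitions are essential. Let $AF/\delta=\{0,he_1,\dots,he_n\}$ with orthonormal $e_j$ and $h=C\sqrt{\ln n}$. Observing each $e_j$ once identifies the solution with high probability, and $I_0\le\ln(n+1)$. For any design with $N$ observations, the Kullback–Leibler divergence from the law under $0$ to the law under $he_j$ is at most $h^2N/2n$ for some $j$. Hence identification needs $N\ge cn/\ln n$.

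**4.2. Forecasts from Tikhonov regularization.** The density $p_x$ depends on $x$ only through $u=Ax/\delta$. We write $p_u$ for it and allow any $u\in Y$. The next lemma is a known regret bound for Bayesian linear regression [9]. We include its short proof.

**Lemma 2.** *Let $B$ be a bounded operator from a Hilbert space into $Y$, let $u_0\in Y$ and $\alpha>0$, and put $G:=(\langle B^*\psi_i,B^*\psi_j\rangle)_{i,j\le n}$. There is a positive density $\bar p$ such that, for all $u=u_0+Bv$ with $\|v\|\le1$,*
$$\ln(p_u/\bar p)\le\tfrac12\alpha+\tfrac12\ln\det(I+G/\alpha).$$
*In particular, for every ball of radius $\theta$ in $Y$ there is $\bar p$ with $\ln(p_u/\bar p)\le\theta\sqrt n$ for all $u$ in that ball.*

*Proof.* Subtracting $\langle u_0,\psi_i\rangle$ from $y_i$, we may assume $u_0=0$. Put
$$\bar p(y):=(2\pi)^{-n/2}\det(I+G/\alpha)^{-1/2}\exp\big(-\tfrac12y^\top(I+G/\alpha)^{-1}y\big).$$
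The leading $i\times i$ block of $G$ depends only on $y_1,\dots,y_{i-1}$. Therefore $\bar p$ is a product of normal conditional densities, and it integrates to one. The quadratic form is the minimum of the Tikhonov functional,
$$y^\top(I+G/\alpha)^{-1}y=\min_v\Big\{\sum_i(y_i-\langle Bv,\psi_i\rangle)^2+\alpha\|v\|^2\Big\}.$$
This proves the first bound. For the second take $B=\theta I$ and $\alpha=\theta\sqrt n$, and use $\ln\det(I+G/\alpha)\le n\theta^2/\alpha$. □

The forecast belonging to this $\bar p$ is the value predicted by Tikhonov regularization from the preceding data. For a union of balls we average their densities and obtain

**Corollary 1.** *If $AF$ is covered by $\mathcal N$ balls of radius $\varepsilon$, then every experiment of length $n$ has*
$$I_\eta\le I_0\le\ln\mathcal N+\varepsilon\sqrt n/\delta.$$
*In particular, let $\|Ax\|\le\rho$ on $F$ and $0<\eta\le1/4$. Under Assumption 1, every experiment of length $n$ is reproduced on $F$ within $4\eta$ by a simple design with at most $C(\rho\sqrt n/\delta+\Lambda)\Lambda^6$ batches and $Cn\Lambda^6$ observations.*

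Linearity of $A$ has not been used so far.

## 5. GENERAL SOURCE CONDITIONS

Let $s_1\ge s_2\ge\dots$ be the singular values of $A$, with left singular vectors $v_j$. For a positive nondecreasing function $\varphi$ on $(0,\|A\|^2]$ consider, as in [12], the source set
$$A_\varphi(R):=\{\varphi(A^*A)v:\ \|v\|\le R\}.$$
Its image under $A/\delta$ is an ellipsoid with axes $v_j$ and semi-axes $\theta_j:=Rs_j\varphi(s_j^2)/\delta$. For $N\ge n$ put

$$\kappa=\kappa(n,N):=\min\Big\{n,\ \min_{d\ge0}\Big(\frac{dn}N+\sqrt n\,\theta_{d+1}\Big)\Big\}.\tag{5}$$

From now on a batch may contain many different functionals.

**5.1. Trading observations for batches.** Additional observations are spent on a pilot batch, which improves the forecast.

**Theorem 3.** *Let $N\ge n$ and $0<\eta\le1/4$. Under Assumption 1, every experiment of length $n$ is reproduced on $A_\varphi(R)$ within $4\eta$ by a design with at most $C(\kappa+1)\Lambda^7$ batches and $2N+Cn\Lambda^6$ observations.*

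*Proof.* If $\kappa=n$, apply Theorem 1 with $Q=n$. Otherwise let $d$ attain the minimum in (5), so that $d<N$. In a first batch observe each of $v_1,\dots,v_d$ exactly $\lceil N/d\rceil$ times; for $d=0$ omit this batch. Let $\Pi$ be the orthogonal projection onto their span and let $u=Ax$. The means give $\hat u=\Pi u+\zeta$, where
$$\mathbf Ee^{s\langle\zeta,\psi\rangle}\le e^{s^2d/2N},\qquad\|\psi\|\le1.$$

The point $u+\zeta$ lies in the ball of radius $\theta_{d+1}$ around $\hat u$. Let $\bar p$ be the density of Lemma 2 for this ball. Let the data have law $P_x$, independently of $\zeta$, and put $c_i:=\langle\zeta,\psi_i\rangle$. Then
$$\ln\frac{p_u}{\bar p}\le\ln\frac{p_u}{p_{u+\zeta}}+\sqrt n\,\theta_{d+1}=\sum_i\Big(-\xi_ic_i-\frac{c_i^2}2\Big)+\sum_ic_i^2+\sqrt n\,\theta_{d+1}.$$

Given $\zeta$, the exponential of the first sum has mean one. So this sum exceeds $\ln(1/\eta)$ with probability at most $\eta$. Given the data, all $c_i^2$ are at most $2(d/N)\ln(2n/\eta)$, except with probability $\eta$. By Lemma 1, $S_x\le Q:=C(\kappa+1)\Lambda$ with joint probability at least $1-3\eta$. We apply Theorem 1 conditionally on the first batch and average over $\zeta$. □

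**5.2. Lower bound: Reduction to pointer chasing.** We use a chain in which each link stores the address of the next, a device familiar from lower bounds on rounds [13, 14]. The links are superposed in a common space. There is then no need for a separate dimension for each possible address.

**Theorem 4.** *Let $N\ge n$. There is an experiment of length $n$ with the following property. Every design with at most $N$ observations that reproduces it on $A_\varphi(R)$ within $1/2$ under standard normal errors has at least $\lfloor c\kappa/\ln^8(2N)\rfloor$ batches.*

*Proof.* Put
$$t:=\lceil10\ln(2N)\rceil,\qquad\ell:=2t^2,\qquad H:=\lfloor\kappa/(2^{14}t^8)\rfloor.$$
We may assume $H\ge1$, and we show that $H$ batches are necessary. Note that $H\ell\le n$. Let
$$d:=\Big\lfloor\frac{\kappa N}{2n}\Big\rfloor+1,\qquad d_0:=\Big\lfloor\frac d{2\ell}\Big\rfloor,\qquad M:=\Big\lfloor\frac n{H\ell}\Big\rfloor,\qquad a:=\sqrt{8t/M}.$$
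Using (5) at $d-1$, and $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we find

$$\theta_d\ge\frac\kappa{2\sqrt n},\qquad 2^{10}t^6\frac{HN}n\le d_0\le2^t,\qquad a^2\le\frac{16tH\ell}n.\tag{6}$$

*Addresses.* Read a word $w\in\{\pm1\}^\ell$ as a polynomial of degree less than $2t$ over the field with $2^t$ elements. Evaluate it at $d_0$ distinct points and keep the first bit of each value. For uniform $w$ this gives $2t$-wise independent uniform signs; see [1, 7]. Let $\chi(w)\in\mathbb R^{d_0}$ be this sign vector divided by $\sqrt{d_0}$.

By Khintchine's inequality, $\mathbf E\langle z,\chi(w)\rangle^{2t}\le(t/d_0)^t$ for unit vectors $z$. Minkowski's and Markov's inequalities then give, for every matrix $V\ge0$,

$$P\big(\langle V\chi(w),\chi(w)\rangle>3t\operatorname{trace}(V)/d_0\big)\le e^{-t}.\tag{7}$$

*The chain.* Embed $\mathbb R^2\otimes\mathbb R^{d_0}\otimes\mathbb R^\ell$ isometrically into the span of $v_1,\dots,v_d$. Let $e_l$ be the first or second unit vector of $\mathbb R^2$ according to the parity of $l$. Let $f_1,\dots,f_\ell$ be the unit vectors of $\mathbb R^\ell$. Fix $w_1$, let $w_2,\dots,w_{H+1}$ be independent uniform words, and put
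$$Ax=u:=\sum_{l=1}^Hu_l,\qquad u_l:=a\,e_l\otimes\chi(w_l)\otimes w_{l+1}.$$
Then

$$\langle u,e_l\otimes\chi(w_l)\otimes f_j\rangle=a\,w_{l+1,j}+a\sum_{\substack{i\ne l\\ i\equiv l\ (2)}}\langle\chi(w_i),\chi(w_l)\rangle\,w_{i+1,j}.\tag{8}$$

By (7), all squared inner products in these sums are at most $3t/d_0$, except with probability $H^2e^{-t}$. By parity, the signs $w_{i+1,j}$ in each sum are independent of its coefficients. For such coefficients, Hoeffding's inequality and (6) bound the probability that the sum exceeds $1/2$ in modulus by $2e^{-d_0/24tH}\le2e^{-t}$.

Call the chain *good* if all the sums in (8) have modulus at most $1/2$. For a good chain, (6) gives
$$\|u\|^2=\sum_l\langle u,u_l\rangle\le\tfrac32H\ell a^2\le96\,t^5H^2/n\le\theta_d^2,$$
so that $x\in A_\varphi(R)$.

*The experiment.* Start from $w_1$. Having decoded $w_l$, observe each of the $\ell$ functionals in (8) exactly $M$ times, and take the signs of the means for $w_{l+1}$. This uses at most $n$ observations. For a good chain each sign is wrong with probability at most $e^{-Ma^2/8}=e^{-t}$. So with probability at least $1-(H^2+3H\ell)e^{-t}\ge0.9$ the chain is good and $w_{H+1}$ is found. A design that reproduces this experiment within $1/2$ therefore finds $w_{H+1}$ with probability at least $0.4$.

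*Designs with $k<H$ batches.* Let $V_j$ be the sum of $\psi\otimes\psi$ over all observations in batches $1,\dots,j$. It is determined by the seed and the results of the first $j-1$ batches, and its trace is at most $N$. Let $\Pi_w$ be the orthogonal projection onto $\mathbb R^2\otimes\chi(w)\otimes\mathbb R^\ell$. Say that $w$ is *hit by batch $j$* if
$$\operatorname{trace}(V_j\Pi_w)>3tN/d_0.$$
This trace is a nonnegative quadratic form in $\chi(w)$ whose matrix has trace at most $N$. By (7), a uniform word independent of $V_j$ is hit with probability at most $e^{-t}$. If $w_l$ is not hit by batch $j$, then (6) yields

$$\langle V_ju_l,u_l\rangle\le3ta^2\ell N/d_0\le1/4.\tag{9}$$

For $1\le j\le k$ and $j<l\le H+1$, let $E_{j,l}$ be the event that $w_l$ is hit by batch $j$, while neither $w_{l-1}$ nor $w_l$ is hit by batch $j-1$. Put $z:=u_{l-1}+u_l$, with $u_{H+1}:=0$. Then $u-z$ does not depend on $w_l$, and $\langle V_{j-1}z,z\rangle\le1$ on $E_{j,l}$ by (9).

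Let $P'$ be the joint law of words, seed and data when the design is run on $u-z$ instead of $u$. Then $P'(E_{j,l})\le e^{-t}$. Let $L$ be the likelihood ratio of the true law to $P'$ on the first $j-1$ batches. The variable $L^2\exp(-\langle V_{j-1}z,z\rangle)$ is the corresponding ratio for the shift $2z$, so it has $P'$-mean one. By the Cauchy–Schwarz inequality,
$$P(E_{j,l})\le\big(\mathbf E'L^21_{E_{j,l}}\big)^{1/2}P'(E_{j,l})^{1/2}\le e^{(1-t)/2}.$$

Suppose that none of these events occurs. Induction on $j$, starting from $V_0=0$, shows that no $w_l$ with $l>j$ is hit by batch $j$. In particular $w_H$ is not hit by batch $k$.

Finally, use the same change of measure on all $k$ batches, with $z=u_H$. It shows that the probability that $w_H$ is not hit and yet $w_{H+1}$ is guessed correctly is at most $(e\,2^{-\ell})^{1/2}$. Altogether the design finds $w_{H+1}$ with probability at most $(H^2+1)e^{(1-t)/2}\le0.1$. Hence it does not reproduce the experiment. □

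**5.3. Optimality of the procedure.** Changing $N$ by a constant factor changes $\kappa$ by at most that factor. So for $\eta\le1/8$ and $N\ge Cn\Lambda^6$, Theorems 3 and 4 match up to logarithms, for every $A$ and every $\varphi$.

If $\varphi\equiv1$ and $s_1=\dots=s_{N+1}$, then $\kappa=\min\{n,\rho\sqrt n/\delta\}$ with $\rho=Rs_1$. Thus the square root in Corollary 1 is optimal for all budgets $N$ polynomial in $n$.

**Example 1.** Let $s_j\asymp j^{-r}$ and $\varphi(t)=t^{\mu/2r}$, with $r>0$ and $\mu\ge0$, and put $\beta:=r+\mu$. For fixed $R$ and $\delta$,
$$\kappa\asymp n^{1/(2\beta+2)}\,(n/N)^{\beta/(\beta+1)}.$$
Up to logarithms, $n^{1/(2\beta+2)}$ batches are necessary and sufficient if the number of observations is to stay near $n$. A polylogarithmic number of batches costs $n^{1+1/(2\beta)}$ observations. If instead the singular values decay exponentially, then $\kappa=O(\ln n)$. For such operators every experiment of length $n$ on a bounded class can be run in polylogarithmically many batches, at a polylogarithmic factor in the number of observations.

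**Example 2.** Theorem 2 is also informative for the fixed orthonormal data of [12]. Keep $s_j$ and $\varphi$ as above, with $\beta>1/2$, and let $\delta\to0$. For $B=RA\varphi(A^*A)/\delta$, the $j$th eigenvalue of $G$ in Lemma 2 is at most $\theta_j^2$. Taking $\alpha=\delta^{-2/(2\beta+1)}$ gives
$$I_0=O\big(\delta^{-2/(2\beta+1)}\big),$$
whatever $n$ is. This is the discretization level found in [12, Theorem 3] for order optimal reconstruction under white noise. If they are chosen sequentially and repeated, that many functionals suffice, up to logarithms, to regenerate the entire data set.

*Remark 3.* Theorem 4 concerns the reproduction of all experiments, and its hard task lives on a finite subset of the source set. It does not assert that many batches are needed for minimax reconstruction over all of $A_\varphi(R)$.

## APPENDIX: AN ABSTRACT COMPRESSION PRINCIPLE

We prove Theorem 1. Fix $x$ and at first ignore the budgets. Call a quantity *negligible* if it is at most $C(n\nu)^Ce^{-\nu/8}$, uniformly in $x$, in $\pi$ and in the past of the procedure. For $C_0$ large, each such bound is below $\eta/10$.

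The cut must not depend on the discarded part of the draft, although the search in (b) does look at that part. To deal with this, imagine that $\hat r_J$ is computed for every dyadic $J$, and put
$$\tau^*:=\min\{\max J:\ \hat r_J>26\sigma\}-1,$$
with $\tau^*:=T$ if there is no such $J$.

**Lemma 3.** *Given any draft, the following assertions hold except with negligible probability.*

(1) $\tau=\tau^*$.

(2) $\sum_{i=1}^\tau\Delta_i^2\le56^2\nu\sigma^2$.

(3) *If $\tau<T$, then $\sum_{i=1}^{\tau+1}\min\{\Delta_i^2,1\}\ge\sigma^2$.*

(4) *At most $C\nu^2$ intervals are visited.*

*Proof.* Each measurement entering $\hat r_J$ is the sum of an $N(0,r_J^2)$ variable and an error obeying (2). By the chi-square tail bounds, the root mean square of the first terms lies in $[r_J/2,2r_J]$ and that of the errors is at most $2\sigma$, except with probability $3e^{-\nu/4}$. There are fewer than $2T$ dyadic intervals, so we may assume

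$$r_J/2-2\sigma\le\hat r_J\le2r_J+2\sigma\qquad\text{for all }J.\tag{10}$$

If $\hat r_J\le4\sigma$, then $r_J\le12\sigma$, and every dyadic $J'\subset J$ has $\hat r_{J'}\le26\sigma$. Thus the search skips no interval that enters the definition of $\tau^*$. It completes intervals in nondecreasing order of their right ends. This proves the first assertion.

The set $\{1,\dots,\tau\}$ is a union of at most $b+1\le\nu$ dyadic intervals. Each has $\hat r_J\le26\sigma$, hence $r_J\le56\sigma$. This gives the second assertion. If $\tau<T$, then some $J\subset\{1,\dots,\tau+1\}$ has $r_J>12\sigma$, which gives the third.

An interval whose halves are visited has $r_J>\sigma$. It either lies in $\{1,\dots,\tau\}$ or contains $\tau+1$. By the second assertion there are at most $56^2\nu+1$ such intervals of each length, and the last assertion follows. □

Write each $\hat r_J$ as a function of $(\psi_i,\Delta_i)_{i\in J}$ and of its own uniform variable $\omega_J$, independent of the draft. Let $\mathcal F_i$ be generated by all $\omega_J$ and by $y_0,\dots,y_i$. Since $\psi_{i+1}$ and $\Delta_{i+1}$ are $\mathcal F_i$-measurable, $\tau^*$ is a stopping time.

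Let $\mathbb Q$ be the joint law of the $\omega_J$ and the draft. Let $\mathbb P$ be the law under which $y_0,\dots,y_T$ instead continue the true experiment.

**Lemma 4.** *The law of the piece $(\tau,y_0,\dots,y_\tau)$ accepted in a round has negligible total variation distance from the law of $(\tau^*,y_0,\dots,y_{\tau^*})$ under $\mathbb P$.*

*Proof.* By (2) we may condition on a value of $m_0$ with $\Delta_0^2\le\nu\sigma^2$. The law under $\mathbb P$ does not depend on this value. Every trial is accepted with probability at least $P(M=0)=e^{-2}$. So by Lemma 3 we may replace $\tau$ by $\tau^*$ in the trials.

With $g_i=y_i-m_i$ and the notation (3), optional stopping gives
$$d\mathbb P/d\mathbb Q=e^\lambda\quad\text{on }\mathcal F_{\tau^*}.$$
Consider the event
$$\Omega:=\{q\le1/(50\nu),\ |U|\le1/4\}\in\mathcal F_{\tau^*}.$$
Lemma 3 holds conditionally on any path, and $(56^2+1)\nu\sigma^2\le1/(50\nu)$. Hence the first condition fails with negligible probability under both laws.

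Under $\mathbb Q$ the variable $U$, and under $\mathbb P$ the variable $U-q$, is a stopped martingale with conditionally normal increments and quadratic variation $q$. For such a variable $W$,
$$P\big(|W|\ge1/5,\ q\le1/(50\nu)\big)\le2e^{-\nu}.$$
Therefore both $\mathbb Q(\Omega^c)$ and $\mathbb P(\Omega^c)$ are negligible.

By the generating function of the Poisson law, the acceptance probability given $\mathcal F_{\tau^*}$ is
$$\gamma=\exp\big(\mathbf E(\bar\lambda\mid\mathcal F_{\tau^*})-1\big).$$
On $\Omega$, the variables $\hat U'$ and $\hat U''$ obey (2) with $q+\sigma^2$ in place of $\sigma^2$. Also $|\hat\lambda|\le1$ whenever $|\hat U-U|\le1/4$ and $|\hat U'|,|\hat U''|\le1$. So on $\Omega$, conditionally,
$$P(|\hat\lambda|>1)\le6e^{-2\nu},\qquad\mathbf E\hat\lambda^2\le1.$$
Clipping thus changes the mean $\lambda$ by at most $3e^{-\nu}$, and $|\gamma-e^{\lambda-1}|\le3e^{-\nu}$ on $\Omega$. Consequently
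$$\mathbf E_{\mathbb Q}|\gamma-e^{\lambda-1}|\le3e^{-\nu}+\mathbb Q(\Omega^c)+\mathbb P(\Omega^c),$$
which is negligible. The accepted trial has density $\gamma/\mathbf E_{\mathbb Q}\gamma$ with respect to $\mathbb Q$, and $\mathbf E_{\mathbb Q}e^{\lambda-1}=e^{-1}$. The assertion follows. □

The next lemma controls the number of repetitions.

**Lemma 5.** *Let $g_1,\dots,g_k$ be independent standard normal. Let $\psi_i$ depend only on $g_1,\dots,g_{i-1}$, with $\|\psi_i\|\le1$. Then*
$$P\Big(\Big\|\sum_{i\le k}g_i\psi_i\Big\|^2>4k\nu\Big)\le\sqrt2\,e^{-\nu}.$$

*Proof.* For $0<s<1/2$, $\phi\in Y$ and $\|\psi\|\le1$, a Gaussian integral gives
$$\mathbf E\exp\big(s\|\phi+g\psi\|^2\big)\le(1-2s)^{-1/2}\exp\Big(\frac s{1-2s}\|\phi\|^2\Big).$$
Apply this for $i=k,\dots,1$ with $s=1/(2k+2i)$. The factors telescope, and $\mathbf E\exp(\|\sum g_i\psi_i\|^2/4k)\le\sqrt2$. Now use Markov's inequality. □

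*Proof of Theorem 1.* Run the true experiment and cut its data at the successive stopping times $\tau^*$, with fresh variables $\omega_J$ each time. Given the past, each piece has the law under $\mathbb P$ from Lemma 4. Every round adds at least one entry, so there are at most $n$ rounds. Coupling round by round shows that the output of the procedure without budgets has negligible distance from $P_x$.

It remains to bound the probability that a budget is exceeded. Outside an event whose probability exceeds $P_x(S_x>Q)$ by a negligible amount, all of the following hold.

- The output satisfies $S_x\le Q$.
- Each round has at most $\nu$ trials.
- In each trial $M\le\nu$, and the assertions of Lemma 3 hold.
- Each measured combination of $k$ terms has $\|\phi\|^2\le4k\nu$. For $U$ we use Lemma 5 on all initial segments of the draft.

The steps $1,\dots,\tau+1$ of different rounds are disjoint, and within their round they carry the original forecast. By Lemma 3(3), at most $Q/\sigma^2$ rounds have $\tau<T$. At most $n/T+1\le2Q/\sigma^2+1$ rounds have $\tau=T$. Hence the number $n_0$ of rounds satisfies
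$$n_0\le\min\{n,4Q/\sigma^2\},\qquad n_0T\le4n.$$

By Lemma 3(4), a trial makes at most $C\nu^3$ measurements. So the number of batches is at most $Cn_0\nu^4\le CQ\nu^6$.

Dyadic intervals of equal length are disjoint. Therefore the combinations measured in one trial have at most $C\nu^2T$ terms in total. The trial then uses at most
$$C\nu^3+C\nu^3T/\sigma^2\le C\nu^5T$$
observations. The initial measurement of a round uses at most $C\nu^2$. The whole procedure thus uses at most $Cn_0\nu^6T\le Cn\nu^6$ observations.

We impose these two bounds as budgets and choose $C_0$ so that the negligible terms add up to at most $\eta$. This completes the proof. □

## REFERENCES

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7:567–583, 1986.

[2] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59:472–481, 2013.

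[3] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 42:1327–1363, 2013.

[4] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. Ser. B*, 68:333–382, 2006.

[5] M. Braverman and J. Mao. Simulating noisy channel interaction. In *Proc. Innovations in Theoretical Computer Science*, 2015.

[6] C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

[7] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 2:161–162, 1974.

[8] J. B. Kadane, G. W. Wasilkowski, and H. Woźniakowski. On adaption with noisy information. *J. Complexity*, 4:257–276, 1988.

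[9] S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems 17*, 2005.

[10] D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

[11] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[12] P. Mathé and S. V. Pereverzev. Regularization of some linear ill-posed problems with discretized random noisy data. *Math. Comp.*, 75:1913–1929, 2006.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

[14] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22:211–219, 1993.

[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016.

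[16] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23:175–186, 1987.

[17] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34:2180–2210, 2006.
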